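# Pairing and saturation in the moments of the SYK spectral form factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments $\langle|Z(iT)|^{2k}\rangle$ in the SYK model are usually computed from saddle points that pair up the replicas. We ask how large $k$ can be before this picture fails at exponential order in $N$. For fixed even $q$, we prove that the moments have the same exponential rate as the mean, to leading order, when $k$ and $T$ are at most $N^{o(1)}$. At every fixed $T\neq0$ we prove that $N^{q/2}$ is a critical order. For $k=N^a$, the $2k$th root of the moment is exponentially smaller than the Hilbert space dimension if $a<q/2$, and equals it up to a factor $e^{o(N)}$ if $a>q/2$. This saturation is achieved by rare Hamiltonians in which a family of commuting terms dynamically decouples the rest. For $0<a<q/2$ we only bound the rate. In SYK with one time point we show that the rate is unchanged for all $k=o(N^{q/2})$. We also give bounds for sparse SYK.

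## 1 Introduction

The spectral form factor $|Z(iT)|^2=|\mathrm{Tr}\,e^{-iTH}|^2$ is one of the basic probes of quantum chaos. For a single Hamiltonian it is a noisy function of time. An ensemble average reveals the slope, ramp and plateau, and the higher moments describe the noise.

In the SYK model of $N$ Majorana fermions with Gaussian $q$-body couplings [1], the $k$th moment is a path integral over $2k$ replicas. Legramandi and Talwar [2] evaluated it on saddle points that correlate the replicas only in pairs, built from the wormhole of Saad, Shenker and Stanford [3]. For $q>2$ they found Gaussian statistics on the ramp, with a perturbative correction that they estimate as $k^2/N^{q-2}$. They gave numerical evidence that saddle points joining more than two replicas are unimportant.

This correction concerns the prefactor. Here we ask when the *exponent* changes, and which Hamiltonians can change it. With $L=2^{N/2}$, define the rate $\phi_k$ by
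$$
\langle|Z(iT)|^{2k}\rangle=L^{2k}e^{-2kN\phi_k}.\tag{1.1}
$$
It is nonnegative and nonincreasing in $k$. Pairing predicts $\phi_k\approx\phi_1$. At the other extreme, we call the moment *saturated* if $\phi_k\to0$.

One might expect nothing to happen before $k\sim N^{q-1}$. That is where $k^2/N^{q-2}$ competes with $kN$, and also where it pays to shrink all of the couplings. For $q>2$ this expectation is wrong.

Throughout, $q$ is fixed and even. Our first result is that, for $|T|\le N^{o(1)}$ and $k=N^{a+o(1)}$ with $0\le a<q/2$,
$$
\phi_1\ \ge\ \phi_k\ \ge\ \Big(1-\frac{2a}{q}-o(1)\Big)\phi_1-o(1).\tag{1.2}
$$
The same holds with a Gaussian energy filter of width at least $N^{1/2-o(1)}$. Taking $a=0$, and provided the mean is not superexponentially small, we get
$$
\langle|Z(iT)|^{2k}\rangle=\langle|Z(iT)|^2\rangle^k\,e^{o(kN)}.\tag{1.3}
$$
In this range, the net contribution of configurations joining many boundaries cannot beat the pairings at exponential order. The proof needs no knowledge of the saddle points.

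Our second result is that, for every fixed $T\ne0$ and $k=N^a$,
$$
\liminf_{N\to\infty}\phi_k>0\quad\text{if }a<\frac q2,\qquad\qquad\lim_{N\to\infty}\phi_k=0\quad\text{if }a>\frac q2.\tag{1.4}
$$
For $q=4$ the moments therefore saturate at $k\approx N^2$ rather than $N^3$. This also determines the power of $N$ in the logarithm of the probability of a nearly perfect revival, see (3.11).

We do not determine $\phi_k$ exactly for $0<a<q/2$. In SYK with one time point we close this gap: the rate is unchanged for $k\ll N^{q/2}$ and changes at $k\asymp N^{q/2}$.

The closest earlier work is that of Anschuetz, Chen, Kiani and King [4]. They bound the commutation index of the SYK terms and deduce that $\log Z(\beta)$ concentrates at real temperature, which controls the moments of $Z(\beta)$ for $k\ll N^{q/2}$. We use their bound. Their concentration argument does not extend to real time, where $Z$ has zeros and $\log|Z|$ is not Lipschitz in the couplings. Zlokapa [5] controls complex temperatures in a disk around the origin by a cluster expansion. Benigni and Cipolloni [6] compute the mean spectral form factor up to times of order $\sqrt{\log N/N}$ in our units. Bettaque and Swingle [7] compare paired and connected four-replica saddles numerically for thermal one-point functions.

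That very high moments should probe atypical Hamiltonians was anticipated by Saad, Shenker, Stanford and Yao [8], who worked it out for $q=2$ with one time point. Our rare Hamiltonians combine dynamical decoupling [9] with the familiar commuting family of products of fermion pairs [4, 10]. We also adapt a comparison with classical dynamics due to Cai, Zhan and Zlokapa [11].

Section 2 treats the model with one time point, where the mechanism is easiest to see. Section 3 proves (1.2) and (1.4), section 4 turns to sparse SYK, and section 5 lists what remains open. Appendix A bounds nested commutators. Appendix B proves that the mean spectral form factor is exponentially smaller than $L^2$ at every fixed nonzero time.

## 2 SYK with one time point

### 2.1 Conventions

We take $N$ even and large, and $k\ge1$. Let $g$ be a standard Gaussian vector indexed by the $D=\binom Nq$ subsets $I=\{i_1<\dots<i_q\}$, and let $\langle\cdot\rangle$ be its average. We write $|h|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\|A\|_p=\langle\|A\|^p\rangle^{1/p}$ for random scalars or matrices. Positive constants $C,c$ may change from line to line. They depend only on $q$, and on $T$ wherever $T$ is fixed.

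We use three known facts. The first is Gaussian isoperimetry [12]: if a closed set $\mathcal A$ has probability at least $1/2$, then
$$
\Pr(\operatorname{dist}(g,\mathcal A)>r)\le e^{-r^2/2}.\tag{2.1}
$$
The second follows from $\langle|F(g+h)|\rangle=\langle|F(g)|e^{g\cdot h-|h|^2/2}\rangle$ and Hölder's inequality. For real $h$,
$$
\|F\|_{2k}\ge e^{-|h|^2/2k}\,\langle|F(g+h)|\rangle.\tag{2.2}
$$

For the third, let $\{\gamma_i,\gamma_j\}=2\delta_{ij}$ and $\Gamma_I=i^{q/2}\gamma_{i_1}\cdots\gamma_{i_q}$. Theorem II.1 of [4] gives $\sum_I(v^\dagger\Gamma_Iv)^2\le CN^{q/2}$ for every unit vector $v$. Hence, for real $h$,
$$
\Big\|\sum_Ih_I\Gamma_I\Big\|\le CN^{q/4}|h|.\tag{2.3}
$$

### 2.2 The moments of $z$

Let $n=N/q$ be an integer and let $\psi_i$ be Grassmann variables. Up to a constant factor, the model of [8] is $z=z(g)$, where
$$
z(x)=\int d^N\psi\;e^{\Theta(x)},\qquad\Theta(x)=\sum_Ix_I\,\psi_{i_1}\cdots\psi_{i_q}.
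$$

**Theorem 1.** *For fixed even $q$ dividing $N$, and all $k\ge1$,*
$$
\frac1{2q}\log\frac k{N^{q/2}}-1\ \le\ \frac1N\log\frac{\|z\|_{2k}}{\|z\|_2}\ \le\ C\Big(\frac k{N^{q/2}}\Big)^{1/(q+1)}.\tag{2.4}
$$

*Upper bound.* We show that $z$ cannot be large anywhere in a big ball around a typical point.

Take the Grassmann monomials as an orthonormal basis. The operators $\psi_i+\partial/\partial\psi_i$ then represent the $\gamma_i$. Multiplication by $\Theta(h)$ is, up to a phase, the part of $\sum h_I\Gamma_I$ that raises the degree by $q$. This part is a Fourier coefficient under conjugation by $e^{i\varphi\deg}$, so its norm also obeys (2.3).

Counting families of disjoint $q$-sets gives
$$
\Big\langle\Big|\frac{\Theta(g)^{n-j}}{(n-j)!}\Big|^2\Big\rangle=\frac{N!}{(qj)!\,(n-j)!\,q!^{\,n-j}}\le\|z\|_2^2\,\frac{(CN)^j}{j!^{\,q}}.
$$
Expand $z(g+h)$ in powers of $h$ and apply Cauchy–Schwarz to each Grassmann integral. Using $\sum_jy^j/j!^{\,p}\le\exp(py^{1/p})$ with $p=1+q/2$, we get
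$$
\Big\|\sup_{|h|\le r}|z(g+h)|\Big\|_2\le\|z\|_2\sum_j\frac{(CrN^{(q+2)/4})^j}{j!^{\,1+q/2}}\le\|z\|_2\,e^{u(r)},\qquad u(r)=C\sqrt N\,r^{2/(q+2)}.
$$

By Markov's inequality and (2.1), $\Pr(|z|>\sqrt2\|z\|_2e^{u(r)})\le e^{-r^2/2}$ for every $r$. Young's inequality gives
$$
2k\,u(r)\le r^2/4+C(k\sqrt N)^{(q+2)/(q+1)}.
$$
Integrating the tail proves the upper bound.

*Lower bound.* Since $z$ is multilinear, $\langle z(g+h)\rangle=z(h)$. Let $h_I=\lambda$ if $I$ is a union of pairs $\{2j-1,2j\}$, and $h_I=0$ otherwise. Then
$$
|z(h)|=\frac{\lambda^n(N/2)!}{n!\,(q/2)!^{\,n}},\qquad\frac{|z(h)|^2}{\|z\|_2^2}=\frac{\lambda^{2n}}{n!}\binom q{q/2}^n\binom N{N/2}^{-1}\ge2^{-N}\Big(\frac{\lambda^2}N\Big)^n.
$$
Choose $\lambda^2=kN^{1-q/2}$, so that $|h|^2\le kN$, and apply (2.2). ∎

## 3 The SYK model

### 3.1 Setup

We choose units in which the Hamiltonian is $H=H(g)$, where
$$
H(x)=\sigma\sum_Ix_I\Gamma_I,\qquad\sigma^2=N^{1-q}.\tag{3.1}
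$$
This is the model of [2] with $J^2=2^q/(q-1)!$. Let $\tau$ be the normalised trace.

If $K=\sum g_IA_I$ with Hermitian $L\times L$ matrices obeying $\sum\|A_I\|^2\le v$, Wick's theorem gives $\langle\tau(K^{2n})\rangle\le(2n-1)!!\,v^n$. Consequently
$$
\langle\tau(e^{\lambda K})\rangle\le e^{\lambda^2v/2},\qquad\langle e^{\lambda\|K\|}\rangle\le2Le^{\lambda^2v/2},\qquad\langle\|K\|\rangle\le C\sqrt{vN}.\tag{3.2}
$$
For any matrix $A$ with Hermitian part $B$ we have [13, Theorem IX.3.1]
$$
\|e^A\|\le\|e^B\|,\qquad|\tau(e^A)|\le\tau(e^B).\tag{3.3}
$$

### 3.2 Low moments

In real time we cannot compute the Taylor coefficients as we did in section 2. Instead we continue the couplings to complex values and interpolate between a small ball and a large one. We state the result generally enough to cover filters and sparse models.

**Theorem 2.** *Let $H(x)=\sum x_IA_I$ be a finite sum with Hermitian $L\times L$ matrices $A_I$. Suppose that, for some $k_*\ge e$,*
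$$
\sum_I\|A_I\|^2\le N,\qquad\|H(h)\|^2\le\frac N{k_*}|h|^2\quad\text{for all real }h.
$$
*Let $\nu$ be a complex measure on $\mathbb R$ such that $|\nu|$ is a probability measure and $\int e^{Nt^2/b^2}d|\nu|\le e^N$ for some $b\ge1$. Suppose that $F(x)=\int\tau(e^{-itH(x)})\,d\nu(t)$ is not identically zero, and set $\phi_k=-N^{-1}\log\|F\|_{2k}$. Then, for all $k\ge1$,*
$$
\phi_1\ge\phi_k\ge(1-\theta)\phi_1-\frac{2(1+\phi_1)}{\log k_*}-\frac{\log3}N,\qquad\theta=\frac{\log(4kb^2\log^2k_*)}{\log k_*}.\tag{3.4}
$$

*Proof.* The function $F$ is entire and $|F|\le1$ at real points. So $\phi_1\ge\phi_k\ge0$, and we may assume $\theta<1$. Put
$$
\eta=\frac1{\log k_*},\quad M=N(1+\phi_1),\quad r_0=\frac{\eta\sqrt M}b,\quad r=2\sqrt{kM},\quad R=r_0\sqrt{k_*}.
$$
These radii satisfy $r=r_0^{1-\theta}R^\theta$. For real $x$, let $S_\rho(x)$ be the supremum of $|F(x+h)|$ over *complex* $h$ with $|h|\le\rho$.

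*The large ball.* For $|h|\le R$,
$$
|t|\,\|H(\operatorname{Im}h)\|\le\eta\sqrt{NM}\,|t|/b\le\tfrac\eta2(M+Nt^2/b^2).
$$
By (3.3) and Jensen's inequality, every real $x$ therefore satisfies
$$
S_R(x)\le e^{\eta M}.\tag{3.5}
$$
In particular, all derivatives of $F$ are bounded at real points.

*The small ball.* Let $\zeta$ be an independent standard complex Gaussian vector, with $\langle|\zeta_I|^2\rangle=1$. Let $F_d$ be the degree $d$ part of the Hermite expansion of $F$. Taylor expansion in $\zeta$, followed by the derivative rule for Hermite polynomials, gives
$$
W(s):=\langle|F(g+\sqrt s\,\zeta)|^2\rangle=\sum_\alpha\frac{s^{|\alpha|}}{\alpha!}\|\partial^\alpha F\|_2^2=\sum_d(1+s)^d\|F_d\|_2^2.
$$
We have $W(0)=e^{-2N\phi_1}$. By (3.3), Jensen's inequality and (3.2),
$$
W(b^{-2})\le\int\big\langle\tau\big(e^{2tH(\operatorname{Im}\zeta)/b}\big)\big\rangle\,d|\nu|\le\int e^{Nt^2/b^2}d|\nu|\le e^N.
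$$
Choose $s$ with $1+s=(1+b^{-2})^\eta$, so that $s\ge\eta/(2b^2)$. Hölder's inequality in $d$ gives
$$
W(s)\le W(0)^{1-\eta}W(b^{-2})^\eta\le e^{-2N\phi_1+2\eta M}.
$$
Cauchy–Schwarz in the Taylor series gives
$$
|F(x+h)|^2\le e^{|h|^2/s}\sum_\alpha\frac{s^{|\alpha|}}{\alpha!}|\partial^\alpha F(x)|^2.
$$
Since $r_0^2/s\le2\eta M$, it follows that
$$
\|S_{r_0}\|_2\le e^{-N\phi_1+2\eta M}.\tag{3.6}
$$

*Interpolation.* The set $\mathcal A$ on which $S_{r_0}\le\sqrt2\,e^{-N\phi_1+2\eta M}$ has probability at least $1/2$. For $x\in\mathcal A$, apply Hadamard's three circles theorem on each complex line through $x$. With (3.5), this gives
$$
S_r(x)\le S_{r_0}(x)^{1-\theta}S_R(x)^\theta\le\sqrt2\,e^{-(1-\theta)N\phi_1+2\eta M}.
$$
By (2.1), $g$ lies within distance $r$ of $\mathcal A$ except with probability $e^{-2kM}$. On the exceptional set we use $|F|\le1$. Thus
$$
\|F\|_{2k}\le\sqrt2\,e^{-(1-\theta)N\phi_1+2\eta M}+e^{-M}\le3\,e^{-(1-\theta)N\phi_1+2\eta M},
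$$
which is (3.4). ∎

For SYK, (2.3) allows $k_*=cN^{q/2}$. Taking $\nu=\delta_T$ and $b=\max(1,|T|)$ gives $F=Z(iT)/L$ and proves (1.2). At fixed $k$ and $T$, the difference $\phi_1-\phi_k$ is $O\big((1+\phi_1)\log\log N/\log N\big)$.

### 3.3 Microcanonical spectral form factor

Consider the filtered trace
$$
Y(T)=\mathrm{Tr}\big[e^{-(H-E)^2/2\Delta^2}e^{-iTH}\big].
$$
Then $F=Y(T)/L$ when $d\nu$ is $e^{i(t-T)E}$ times the normal law with mean $T$ and variance $\Delta^{-2}$. With $b^2=1+4T^2+8N/\Delta^2$,
$$
\int e^{Nt^2/b^2}d|\nu|\le e^{2NT^2/b^2}\Big(1-\frac{4N}{b^2\Delta^2}\Big)^{-1/2}\le\sqrt2\,e^{N/2}\le e^N.
$$
So (1.2) holds for $Y$, uniformly in $E$, when $|T|\le N^{o(1)}$ and $\Delta\ge N^{1/2-o(1)}$. A filter of this kind is expected to expose the ramp already in this range of times [3, 14], although we do not need or prove that.

### 3.4 High moments

We return to $F=Z(iT)/L$.

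**Theorem 3.** *Fix even $q$ and $T\ne0$. For large $N$ and $k\ge N^{q/2}(\log N)^{3q+13}$, we have $\phi_k\le C/\log N$.*

A strong quadratic term would average the interaction away, but the ensemble contains only $q$-body terms. We will imitate a quadratic term by freezing a small register of fermions. To bound an oscillating trace from below we use the following estimate.

**Lemma.** *Let $f$ be entire, with $|f(0)|\ge e^{-B}$ and $|f(u)|\le e^B$ for $|u|\le4$. If $0<\epsilon\le1/2$, then $|f(u)|\ge\epsilon^{9B}$ for some $u\in[1-\epsilon,1]$.*

*Proof.* Put $u=1-\epsilon/2+\epsilon(w+1/w)/4$. The circle $|w|=1$ maps onto the interval. The point $u=0$ has a preimage of modulus $w_0\in(1,4/\epsilon)$, and the circle $|w|=ew_0$ maps into $|u|\le4$. The three circles theorem gives
$$
-B\le\frac{\log\max_{[1-\epsilon,1]}|f|}{1+\log w_0}+B,
$$
and $2(1+\log w_0)\le9\log(1/\epsilon)$. ∎

*Proof of Theorem 3.* We may take $T>0$. Set
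$$
\ell=\lceil\log^3N\rceil,\qquad m=\lfloor N/\ell^2\rfloor,\qquad t_*=T/\ell,\qquad s_j=i\gamma_{2j-1}\gamma_{2j}.
$$
The $s_j$ commute and square to one. The register consists of the first $m$ pairs. Split $H=H'+H''$, where $H''$ contains the terms that touch the register. There are at most $2N^q/\ell^2$ of these, so $\langle\|H''\|\rangle\le CN/\ell$ by (3.2).

*Step 1: decoupling.* Choose integers $n_j\in\{1,\dots,\ell^2\}$ for $j>m$, using each value at most $N/\ell^2$ times. Let
$$
Q=\frac{2\pi}{t_*}\sum_{j>m}n_js_j,\qquad H'(t)=e^{itQ}H'e^{-itQ},\qquad\bar H=\frac1{t_*}\int_0^{t_*}H'(t)\,dt.
$$
Note that $e^{-it_*Q}=1$. A term $\Gamma_I$ averages to zero unless $I$ contains a whole pair, or a signed sum of the $q$ integers $n_j$ attached to its elements vanishes. At most $CN^q/\ell^2$ terms survive, so $\langle\|\bar H\|\rangle\le CN/\ell$.

For complex $|u|\le4$, write
$$
e^{-it(Q+uH')}=e^{-itQ}e^{\Lambda(t)}U(t),\qquad\Lambda(t)=-iu\int_0^tH'(s)\,ds.
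$$
Differentiating gives $\dot U=\sum_{n\ge1}\frac{(-1)^nn}{(n+1)!}(\mathrm{ad}_\Lambda^n\dot\Lambda)\,U$. Therefore $\|U(t_*)\|\le e^\Xi$, where
$$
\Xi=\sum_{n\ge1}\frac{4^{n+1}}{n!}\int_{[0,t_*]^{n+1}}\big\|\mathrm{ad}_{H'(t_n)}\cdots\mathrm{ad}_{H'(t_1)}H'(t_0)\big\|\,dt_0\cdots dt_n.
$$
By (A.1), $\langle\Xi\rangle\le CN/\ell^2$.

Markov's inequality now gives an event $\mathcal E$ of probability at least $1/2$ on which $\|H''\|+\|\bar H\|+\ell\,\Xi\le CN/\ell$. Multiplying $\ell$ periods, we have on $\mathcal E$
$$
\|e^{-iT(\pm Q+uH')}\|\le e^{4T\|\bar H\|+\ell\Xi}\le e^{CN/\ell}\qquad(|u|\le4).\tag{3.7}
$$
Both signs are covered because, by periodicity, $\bar H$ and $\Xi$ are unchanged under $Q\to-Q$. Write $\langle\cdot\rangle_{\mathcal E}$ for the conditional average.

*Step 2: imitating $Q$.* Let $P_r$ be the average of the products of $r$ distinct operators among $s_1,\dots,s_m$, with $P_0=1$. For $0\le\mu\le m/T$, define
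$$
V_\mu=P_{q/2-1}\,Q+\mu P_{q/2}.
$$
This is a $q$-body operator, so $V_\mu=H(h_\mu)$ for a deterministic real vector $h_\mu$. Its length obeys
$$
|h_\mu|^2=\frac1{\sigma^2}\Bigg[\frac{\sum_j(2\pi n_j/t_*)^2}{\binom m{q/2-1}}+\frac{\mu^2}{\binom m{q/2}}\Bigg]\le C\ell^{q+4}N^{q/2+1}.\tag{3.8}
$$

The operators $H'$ and $Q$ act trivially on the register. Of its $2^m$ basis states, one or two have $P_{q/2}=1$. In these all the $s_j$ agree, so $P_{q/2-1}=\pm1$. Let $f_1(u)$ be the mean over these states of $\langle\tau(e^{-iT(\pm Q+uH')})\rangle_{\mathcal E}$, with the corresponding sign.

Then $f_1(0)=1$. By (3.7) and the lemma, there is $u_1\in[1-1/D,1]$ with $|f_1(u_1)|\ge e^{-CN\log N/\ell}$.

Now sum over all states of the register:
$$
f_2(\mu):=\langle\tau(e^{-iT(u_1H'+V_\mu)})\rangle_{\mathcal E}=\sum_\lambda c_\lambda e^{-iT\mu\lambda}.
$$
Here $\lambda\in[-1,1]$ runs over the at most $m+1$ eigenvalues of $P_{q/2}$, and $|c_1|\ge2^{-m}|f_1(u_1)|$. Every other eigenvalue has $1-\lambda\ge N^{-q}$.

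The operation $f(\mu)\mapsto f(\mu+1/T)-e^{-i\lambda}f(\mu)$ removes the term $\lambda$ and multiplies $c_1$ by a number of modulus at least $N^{-q}/2$. Apply it once for each $\lambda\ne1$ and evaluate at zero. It follows that, for some $\mu\in[0,m/T]$,
$$
|f_2(\mu)|\ge(4N^q)^{-m}|c_1|\ge e^{-CN\log N/\ell}.
$$

*Step 3: restoring $H''$.* With this $\mu$, set
$$
f_3(u)=\langle\tau(e^{-iT(u_1H'+V_\mu+uH'')})\rangle_{\mathcal E}.
$$
By (3.3), $|f_3|\le e^{CN/\ell}$ for $|u|\le4$, and $f_3(0)=f_2(\mu)$. The lemma gives $u_2\in[1-1/D,1]$ with $|f_3(u_2)|\ge e^{-CN\log^2N/\ell}$.

The couplings of $u_1H'+u_2H''$ have density at most $(1-1/D)^{-D}\le4$ relative to the law of $g$. Hence $\langle|F(g+h_\mu)|\rangle\ge|f_3(u_2)|/8$. Combining this with (2.2) and (3.8),
$$
\phi_k\le C\,\frac{\log^2N}\ell+C\,\frac{\ell^{q+4}N^{q/2}}k.\tag{3.9}
$$
Both terms are $O(1/\log N)$ in the stated range. ∎

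### 3.5 The critical order

Theorem 2 rules out earlier saturation only if the mean is itself exponentially smaller than $L^2$. We prove this in appendix B.

**Theorem 4.** *For fixed even $q$ and fixed $T\ne0$ there is $c>0$ such that, for large $N$,*
$$
\langle|Z(iT)|^2\rangle\le L^2e^{-cN}.\tag{3.10}
$$

Theorems 2, 3 and 4 together prove (1.4). They also show that, for fixed $T\ne0$, small fixed $\epsilon>0$ and large $N$,
$$
\exp\big(-N^{q/2+1}(\log N)^{3q+13}\big)\le\Pr\big(|Z(iT)|\ge Le^{-\epsilon N}\big)\le\exp\big(-N^{q/2+1-C\epsilon}\big).\tag{3.11}
$$
Indeed, for any $k$ this probability lies between $e^{-2kN\phi_k}-e^{-2kN\epsilon}$ and $e^{-2kN(\phi_k-\epsilon)}$. For the lower bound take the smallest $k$ allowed in Theorem 3. For the upper bound take $k=N^{q/2-C'\epsilon}$, with $C'$ large enough that (1.2) and (3.10) give $\phi_k\ge2\epsilon$.

## 4 Sparse SYK

Fix a collection of $dN$ subsets $I$, and let $H=d^{-1/2}\sum_Ig_I\Gamma_I$. We average over the Gaussian couplings only, holding the collection fixed. Suppose that no two fermions occur together in more than $\chi$ terms.

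By greedy colouring, the terms containing a given fermion split into at most $q\chi$ classes, within each of which any two terms share only that fermion. Such terms anticommute, so their squared expectation values sum to at most one in any state. Summing over classes and fermions gives $\sum_I(v^\dagger\Gamma_Iv)^2\le N\chi$. Theorem 2 therefore applies with
$$
k_*=d/\chi,\tag{4.1}
$$
provided this is at least $e$.

Suppose that $q\ge4$ and each term is kept with probability $p$, where $1\ll pN^{q-1}\le N^{1-\delta}$ for a fixed $\delta>0$. The number of terms containing a given pair is binomial with mean at most $N^{-\delta}$. With probability tending to one, $\chi$ is then bounded and $d\asymp pN^{q-1}$. At fixed $k$ and $T$ we obtain
$$
\phi_k\ge(1-o(1))\phi_1-o(1).
$$
For $q=4$ this holds down to $p\gg N^{-3}$. That is well below $p\sim N^{-2}$, where an extrapolation in [2] suggests that perturbation theory breaks down.

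In the other direction, for any collection, fixed $T$ and $k\ge d$,
$$
\phi_k\le C\,\frac dk\log\frac{2k}d.\tag{4.2}
$$
To see this, put $\rho^2=d/k$ and $f(u)=\langle\tau(e^{-iTu\rho H})\rangle$. By (3.2) and (3.3), $|f|\le e^{8T^2\rho^2N}$ for $|u|\le4$. The lemma gives $u\in[1/2,1]$ with $|f(u)|\ge e^{-C\rho^2N}$. The law of $u\rho g$ has density at most $(2/\rho)^{dN}$ relative to that of $g$. Hence $\langle|F|^{2k}\rangle\ge(\rho/2)^{dN}|f(u)|^{2k}$, which is (4.2).

With a bounded number of terms per fermion, moments of large fixed order are therefore already close to saturation. We have not proved the analogue of Theorem 4 for the sparse model.

## 5 Discussion

For $q>2$ the moments involve a scale $N^{q/2}$, which lies between the perturbative scale $N^{q/2-1}$ of [2] and the number of couplings per fermion, of order $N^{q-1}$. It arises because the largest family of commuting SYK terms has order $N^{q/2}$ members. The commutation index limits how far the Hamiltonian can move at a given cost in probability. A commuting family attains that limit, and it is enough to undo the scrambling.

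The main open question is the rate for $0<a<q/2$. We conjecture that, as in the model with one time point, $\phi_k=\phi_1+o(1)$ for all $k=o(N^{q/2})$ at fixed $T$, and that the logarithms in Theorem 3 can be removed. Our methods do not see the prefactor $k!$, and they do not reach the late times of the unfiltered ramp. It would also be interesting to find the collective field configuration that describes the saturated moments, and its bulk interpretation.

## A Nested commutators

This appendix adapts the classical comparison of [11] to general $q$, to rotated Hamiltonians and to centred products.

Call $K$ a *rotated part* of $H$ if it is obtained by deleting a deterministic set of terms and rotating each pair $(\gamma_{2j-1},\gamma_{2j})$ by a deterministic angle. With $A(t)=e^{itH}Ae^{-itH}$ and a bar for complex conjugation, define
$$
X(t)=\frac1N\sum_j\gamma_j(t)\otimes\bar\gamma_j=\sum_{n\ge0}X_nt^n,\qquad\tilde X_n=X_n-\langle X_n\rangle.
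$$

We prove the following four estimates.

1. For rotated parts $K_0,\dots,K_n$ and all $n$,
$$
\big\langle\|\mathrm{ad}_{K_n}\cdots\mathrm{ad}_{K_1}K_0\|\big\rangle\le N\,n!\,C^{n+1}.\tag{A.1}
$$
2. The Taylor coefficients obey
$$
\|X_n\|_{2N/n}\le C^n\quad(1\le n\le N),\qquad\langle\|X_n\|\rangle\le C^n\quad(n\ge0).\tag{A.2}
$$
3. There is an event $\mathcal G$ with $\Pr(\mathcal G)\ge1-e^{-N}$ on which
$$
\|X_n\|\le C^n\quad\text{for all }n.\tag{A.3}
$$
4. If $n_1,\dots,n_j\ge1$ have sum $n\le N$, and $B_0,\dots,B_j$ are deterministic with norm at most one, then
$$
\big\|\langle B_0\tilde X_{n_1}B_1\cdots\tilde X_{n_j}B_j\rangle\big\|\le C^n(n/N)^{j/2}.\tag{A.4}
$$

### A.1 Comparison with commuting variables

Write an operator as a sum of terms $c\,g^\alpha\gamma_{j_1}\cdots\gamma_{j_r}$, allowing repeated indices. Say that a polynomial $p(g,y)$ in commuting variables *dominates* it if $\sum|c|\,g^\alpha y_{j_1}\cdots y_{j_r}$ is at most $p$, coefficient by coefficient. Let $i'$ be the partner of $i$ in its pair, and put
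$$
\mathcal H(y)=\sigma\sum_Ig_I\prod_{i\in I}(y_i+y_{i'}),\qquad\mathcal D=2\nabla_y\mathcal H\cdot\nabla_y.
$$
A rotated part $K$ is dominated by $\mathcal H$, and $[K,\gamma_j]$ is dominated by $2\partial_j\mathcal H$. By the Leibniz rule, if $p$ dominates $P$ then $\mathcal Dp$ dominates $[K,P]$.

Now set $y=\mathbf 1=(1,\dots,1)$. The coefficient of each $g^\alpha$ in the commutator (A.1) has norm at most its coefficient in $(\mathcal D^n\mathcal H)(\mathbf 1)$. The same relation holds between $X_n$ and
$$
p_n(g)=\frac1{n!\,N}\sum_j(\mathcal D^ny_j)(\mathbf 1).
$$

Gaussian monomials have nonnegative averages. So the norm of the average of a product of such operators is at most the average of the product of the corresponding polynomials. This remains true if every factor is centred. Indeed, $\langle\prod_l(g^{\alpha_l}-\langle g^{\alpha_l}\rangle)\rangle$ counts the Wick pairings in which no factor is paired entirely within itself, and is again nonnegative.

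### A.2 Bounds on the classical flow

For real or complex $g$, define the seminorm
$$
\kappa(g)=N^{-1/2}\sup\{|\nabla_y\mathcal H(y)|:\ y\in\mathbb C^N,\ |y|\le2\sqrt N\}.
$$
Cauchy–Schwarz gives $\kappa(g)\le C|g|/\sqrt N$. Approximating the underlying multilinear form on a net bounds $\kappa$ by a constant times the largest of $e^{CN}$ Gaussian variables of variance at most $C/N$. Hence $\|\kappa\|_{4N}\le C$.

The solution of $\dot y=2\nabla\mathcal H(y)$ with $y(0)=\mathbf 1$ is holomorphic and stays in $|y|\le2\sqrt N$ for $|t|<1/(2\kappa)$. On this ball $|\mathcal H|\le\kappa N$, by homogeneity. Cauchy's estimate in $t$ gives
$$
|(\mathcal D^n\mathcal H)(\mathbf 1)|\le N\,n!\,(2\kappa)^{n+1},\qquad|p_n|\le2(2\kappa)^n.\tag{A.5}
$$
Cauchy's estimate in $g$, on circles of radius $\sqrt N$, then gives
$$
|\nabla_gp_n|\le2N^{-1/2}(2\kappa+C)^n.\tag{A.6}
$$

### A.3 Proof of the estimates

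Let $P$ be $X_n$ or the commutator in (A.1), let $p$ be its polynomial, and let $d$ be its degree in $g$. The matrix $P$ is Hermitian or anti-Hermitian and has size at most $2^N$. Hence
$$
\langle\|P\|^{2u}\rangle\le2^N\langle p^{2u}\rangle
$$
for every positive integer $u$.

For $1\le d\le N$ take $u=\lceil N/d\rceil$. Then $2ud\le4N$ and $2^{N/2u}\le2^{d/2}$, so (A.5) gives (A.1) and (A.2). For $d>N$ use $\|[A,B]\|\le2\|A\|\|B\|$ and Hölder's inequality, together with the bound $\langle\|K\|^d\rangle\le d!\,e^{2N}\le d!\,e^{2d}$ from (3.2).

For (A.3), apply Markov's inequality to (A.2) for each $n\le N$, and enlarge $C$. Also, $\|H\|\le4N$ except with probability $e^{-2N}$. In that case $\|X_n\|\le(8N)^n/n!\le(8e)^n$ for all $n>N$.

Finally, by the centred comparison and Hölder's inequality, the left side of (A.4) is at most
$$
\prod_l\big\|p_{n_l}-\langle p_{n_l}\rangle\big\|_{n/n_l}.
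$$
Pisier's inequality [15] states that $\|p-\langle p\rangle\|_u\le C\sqrt u\,\big\||\nabla p|\big\|_u$ for $u\ge1$. With (A.6), it bounds the $l$th factor by $C^{n_l}\sqrt{n/N}$. This proves (A.4).

## B Decay of the spectral form factor

We prove Theorem 4, taking $T>0$. Let $\Omega$ be the maximally entangled unit vector, so that $\Omega^\dagger(A\otimes\bar B)\Omega=\tau(AB^\dagger)$. Then $X_0\Omega=\Omega$ and $\|X_0\|=1$. For even $m$ it follows that $X_0^m\ge\Omega\Omega^\dagger$, and so
$$
|\tau(e^{-iTH})|^2\le\Omega^\dagger X(T)^m\,\Omega.\tag{B.1}
$$

The law of $H$ is invariant under permutations and sign changes of the fermions. Therefore $\langle X(t)\rangle=G(t)X_0$, where $G(t)=\langle\tau(\gamma_1(t)\gamma_1)\rangle$. We show first that $|G(T)|$ stays away from one, and then that the fluctuations of $X(T)$ cannot make up the difference.

### B.1 The two-point function does not recur

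Let
$$
\dot\gamma_1=i[H,\gamma_1]=2i\sigma\sum_{I\ni1}g_I\Gamma_I\gamma_1,\qquad v=\langle\tau(\dot\gamma_1^2)\rangle=4\sigma^2\binom{N-1}{q-1}\longrightarrow\frac4{(q-1)!}.
$$
The function $G$ is the cosine transform of a probability measure with second moment $v$. Hence
$$
G(s)\ge1-\tfrac12vs^2,\qquad G(T)^2\le\tfrac12\big(1+G(2T)\big).\tag{B.2}
$$

Fix $t>0$ and put $\delta^2=\langle\tau((\gamma_1(t)-\gamma_1)^2)\rangle=2-2G(t)$. Gaussian integration by parts gives
$$
\langle\tau(\gamma_1(t)\dot\gamma_1)\rangle=-2\sigma^2\sum_{I\ni1}\int_0^t\big\langle\tau\big([\Gamma_I(s),\gamma_1(t)]\,\Gamma_I\gamma_1\big)\big\rangle\,ds.
$$
Since $\tau(\gamma_1\dot\gamma_1)=0$, the left side has modulus at most $\delta\sqrt v$. On the right, replacing $\gamma_1(t)$ by $\gamma_1$ costs at most $vt\delta$. Using $\gamma_1\Gamma_I\gamma_1=-\Gamma_I$, we obtain
$$
v\int_0^tG_q(s)\,ds\le\delta(\sqrt v+vt),\qquad G_q(s)=\langle\tau(\Gamma_I(s)\Gamma_I)\rangle.
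$$

Terms with distinct indices make up all but a fraction $O(1/N)$ of $X(s)^q$. As $q$ is even, Jensen's inequality gives
$$
G_q(s)\ge\langle\Omega^\dagger X(s)^q\,\Omega\rangle-C/N\ge G(s)^q-C/N.
$$
By the first bound in (B.2), the integral of $G_q$ is bounded below by a positive constant for large $N$. So is $\delta$. Taking $t=2T$ and using the second bound in (B.2), we conclude that
$$
|G(T)|\le1-c.\tag{B.3}
$$

### B.2 Fluctuations

Insert $X(T)=G(T)X_0+\tilde X(T)$ into (B.1), where $\tilde X=X-\langle X\rangle$, and average on the event $\mathcal G$. A term with $j\ge1$ factors of $\tilde X$ is $G(T)^{m-j}\,\Omega^\dagger w(T)\Omega$, where
$$
w(t)=\big\langle\mathbf 1_{\mathcal G}\,B_0\tilde X(t)B_1\cdots\tilde X(t)B_j\big\rangle
$$
and the $B_l$ are powers of $X_0$.

A real shift of $t$ conjugates $X(t)$ by a unitary. By (A.2) and (A.3), there is therefore a strip $|\operatorname{Im}t|\le t_1$, independent of $N$ and $j$, in which $w$ is holomorphic and $\|w(t)\|\le4^j$.

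Since $\tilde X_0=0$, the Taylor coefficient $w_n$ vanishes for $n<j$. For $n\ge j$ it is a sum over at most $2^n$ compositions $n=n_1+\dots+n_j$. We claim that
$$
\|w_n\|\le C^n(n/N)^{j/2}.
$$
For $n>N$ this follows from (A.2) and (A.3). For $n\le N$ it is (A.4), once the indicator is removed. By Hölder's inequality and (A.2), removing it changes each term by at most
$$
e^{-N/2}\prod_l\|\tilde X_{n_l}\|_{2n/n_l}\le e^{-N/2}C^n.
$$
This suffices because $e^{-N/2}\le(n/N)^{n/2}\le(n/N)^{j/2}$.

Using $n^j\le j^je^n$ and summing the series, we get $\|w(t)\|\le(j/N)^{j/2}$ on a disk $|t|\le t_0$, with $t_0$ independent of $N$ and $j$. Now apply the three circles theorem to $w/4^j$ along a fixed chain of disks in the strip leading to $T$. For some $\omega=\omega(q,T)>0$, this gives
$$
\|w(T)\|\le4^j(j/N)^{\omega j/2}.
$$

Summing over all terms, and using $|\tau(e^{-iTH})|\le1$ outside $\mathcal G$,
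$$
\big\langle|\tau(e^{-iTH})|^2\big\rangle\le e^{-N}+\Big(|G(T)|+4(m/N)^{\omega/2}\Big)^m.
$$
Take $m=2\lfloor\epsilon N\rfloor$ with $\epsilon>0$ small and fixed. By (B.3) the bracket is bounded by a constant below one, which proves Theorem 4. ∎
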